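\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Approximation algorithms and NP-hardness with matching exponents for scheduling slotted VBR streams on a fixed bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to delay a set of pre-stored Variable Bit-Rate (VBR) streams, each given as $n$ time slots, so that they share a channel and finish as early as possible. Tryfonas, Papamichail, Mehler and Skiena proved that constant-factor approximation is hard, already for the binary, unit-bandwidth case {\sc String Pack}. We prove that {\sc String Pack} is NP-hard to approximate within $n^{1/2-\epsilon}$ for every $\epsilon>0$. Assuming that 3-SAT on $N$ clauses needs time $2^{N^{1-o(1)}}$ (Weak ETH), even the ratio $\sqrt n/(\log n)^{\epsilon}$ cannot be achieved in polynomial time. On the other hand, we achieve the ratio $\delta\sqrt n$ for every fixed $\delta>0$ and all large $n$. The same three results hold with exponent $1/(B+1)$ in place of $1/2$ for binary streams on any fixed integer bandwidth $B$, and with exponent $1/\lceil\beta\rceil$ for rates in $[0,1]$ on any fixed rational bandwidth $\beta>1$. Unless P${}={}$NP, the best exponent for rates in $[0,1]$ and $\beta=1$ is $1$, and each of these exponents grows by exactly one when the objective is the largest delay.
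\end{abstract}

\section{Introduction}

A server that transmits stored video knows the bandwidth demand of every stream in advance. Work-ahead smoothing turns this demand into a piecewise constant envelope \cite{SZKT}. If the envelopes of several requests do not fit in the channel together, the server can still admit all of them by postponing some. Choosing the delays is the {\sc Multiple Stream Scheduling} problem ({\em m-SS}) of Tryfonas, Papamichail, Mehler and Skiena \cite{TPMS}. When the envelopes are binary strings of length $n$ and the channel carries a single `1' at a time, it is the {\sc String Pack} problem.

The main theorem of \cite{TPMS} is that these problems are hard to approximate within any constant. Its proof reduces from {\sc Vertex Color}, and surrounds the rows of an incidence matrix with {\em self-aligning strings}. For a graph on $v$ vertices those strings have length of order $v^5$, so the gap that can be read from the reduction is at most about $n^{1/5}$. {\sc String Pack} also arises in the compression of sparse tables \cite{TY}, \cite[Problem SR13]{GJ}. In that setting Jug\'e et al.\ \cite{J} showed that greedy packing has ratio $\Theta(\sqrt{\OPT})$ for the total length. They also proved hardness within $2-\epsilon$ for the length, and within some fixed power of the number of strings for the largest shift. Related extremal bounds appear in \cite{ADGP}. For vectors that cannot be shifted, the exponents $1/B$ and $1/(B+1)$ are familiar from packing problems with capacity $B$ \cite{CK,ACKS}.

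The question we address is which ratios, as a function of $n$, can be achieved in polynomial time. Put $\theta=n^{1/(B+1)}$ for binary streams on a fixed integer bandwidth $B$, and $\theta=n^{1/\lceil\beta\rceil}$ for rates in $[0,1]$ on a fixed rational bandwidth $\beta>1$. Thus $\theta=\sqrt n$ for {\sc String Pack}. We approximate the total length within $\delta\theta$, for every fixed $\delta>0$ and all large $n$. We then exclude the following ratios, where $\epsilon>0$ is arbitrary and $N$ counts clauses.
\begin{center}
\begin{tabular}{ll}
\hline
Assumption & Excluded ratio\\
\hline
P${}\ne{}$NP & $\theta/n^{\epsilon}$\\
NP is not in quasi-polynomial time & $\theta/2^{(\log n)^{\epsilon}}$\\
3-SAT is not in time $2^{O(N^\gamma)}$, for some $\gamma>0$ & $\theta/(\log n)^{C}$, for some $C$\\
3-SAT is not in time $2^{O(N^\gamma)}$, for any $\gamma<1$ & $\theta/(\log n)^{\epsilon}$\\
\hline
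\end{tabular}
\end{center}
The last assumption is known as Weak ETH, or the Satisfiability Hypothesis \cite{SH}. The recently announced $2^{o(N)}$-time algorithms for 3-SAT, which refute ETH itself, do not contradict it \cite{SH,KPSXZ}. Under it, our algorithm cannot be improved by any power of $\log n$. Assuming only P${}\ne{}$NP, we also determine the best exponent for arbitrary rates with $\beta=1$, and the best exponent for the largest delay in all of these cases.

Two constructions lead to these bounds. The first is a family of self-aligning strings of length $O(K^{B+1})$ for $K$ simultaneous streams. The second lets $K$ streams compare long partial assignments of a formula using very few slots for each pair of streams.

Section~\ref{sec:alg} defines the problem and gives the algorithm. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open. The self-aligning strings are constructed in the Appendix.

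\section{Admission control of multiple requests}\label{sec:alg}

\subsection{Formal definition}

The input consists of $m$ streams $h_1,\dots,h_m$. Stream $i$ is an explicit list of rational heights $h_i(0),\dots,h_i(n-1)\in[0,1]$, and $h_i$ is zero elsewhere. The bandwidth $\beta\ge1$ is a fixed rational number. A {\em schedule} gives each stream an integer displacement $d_i\ge0$. It is {\em feasible} if
\[
\sum_i h_i(s-d_i)\le\beta\qquad\text{for every slot }s.
\]
Its {\em displacement} is $D=\max_i d_i$ and its {\em length} is $n+D$. We write $\OPT$ for the minimum length of a feasible schedule. The two objectives have the same optimal schedules but different approximation ratios. Clearly
\begin{equation}\label{eq:area}
\OPT\ge n\qquad\text{and}\qquad \beta\cdot\OPT\ge\sum_{i,x}h_i(x).
\end{equation}

Real displacements give nothing more. After they are rounded down, the load in slot $s$ equals the old load just before time $s+1$. Our lower bounds therefore also hold in the continuous model of \cite{TPMS}, for envelopes with at most $n$ peaks.

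\begin{definition}
For an integer $B\ge1$, the problems of {\em order} $B$ are the {\em binary} problem, with heights in $\{0,1\}$ and $\beta=B$, and the {\em general} problems, with heights in $[0,1]$ and a fixed $\beta\in(B,B+1]$. The problem of order $0$ has heights in $[0,1]$ and $\beta=1$. For order $B$ we put $\theta=n^{1/(B+1)}$.
\end{definition}

{\sc String Pack} is the binary problem of order $1$. All algorithms and reductions are deterministic, logarithms are binary, and implied constants may depend on $\beta$. An approximation ratio is only required to hold for all sufficiently large $n$.

\subsection{A weight-sensitive algorithm}

Fix a problem of order $B\ge1$ and a rational $\delta\in(0,1)$. The algorithm places light streams using exponential slot prices, as in online load balancing \cite{AAFPW}. It places heavy streams in groups of constant size.

Let $\tau=1/2$ for the binary problem and $\tau=(\beta-B)/(B+3)$ for a general problem. Split each stream into a high and a low part by setting
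\[
(a_i(x),b_i(x))=\begin{cases}(1,0)&\text{if }h_i(x)>\tau,\\ (0,\,h_i(x)/\tau)&\text{otherwise.}\end{cases}
\]
The {\em weight} of the stream is $w_i=\sum_x(a_i(x)+b_i(x))$. Streams of weight zero start at time $0$ and are ignored from now on. By (\ref{eq:area}), the total weight $w$ is at most $\beta\,\OPT/\tau$. Put
\[
\mu=\lceil\delta\theta\rceil,\qquad T=n+\lceil2\mu w\rceil,\qquad k=\lceil\delta^{-(B+1)}\rceil .
\]
For large $n$ we have $2\le\mu\le2\delta\theta$ and $\mu^{B+2}\ge24n$. Stream $i$ is {\em light} if $24w_i<\mu^B$, and {\em heavy} otherwise.

\begin{enumerate}
\item Give every slot $s\in[0,2T)$ two prices $P(s)=R(s)=1$.
\item For each light stream $i$ in turn, choose the displacement $d\in[0,T)$ that minimizes
\[
c(d)=\sum_{x=0}^{n-1}\Big(a_i(x)P(x+d)+\big(b_i(x)+w_i/n\big)R(x+d)\Big).
\]
Then, for each $x$, multiply $P(x+d)$ by $1+(\mu-1)a_i(x)$ and $R(x+d)$ by $1+(\mu-1)b_i(x)$.
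\item While some $k$ unscheduled heavy streams have a feasible schedule with displacements in $[0,n)$, find one by exhaustive search and append it in $2n$ new slots.
\item Append the remaining streams one after another.
\end{enumerate}

For fixed $\delta$ this takes polynomial time. Only the feasibility of Step 2 needs an argument. Let $\Phi=\sum_s(P(s)+R(s))$, which is $4T$ at the start. Averaging over $d$ shows that the chosen displacement has $c(d)\le2w_i\Phi/T$. The update raises $\Phi$ by at most $\mu c(d)$. Hence at all times $\Phi\le4T\exp(2\mu w/T)<12T$, and so $c(d)\le24w_i$.

If $a_i(x)=1$, it follows that $P(x+d)\le24w_i<\mu^B$ before the update. That slot thus held at most $B-1$ high entries, and now holds at most $B$. This settles the binary problem. It also follows that $R(x+d)\le24n\le\mu^{B+2}$ for every $x\in[0,n)$. Since $1+(\mu-1)b\ge\mu^b$ for $b\in[0,1]$, the $b$-values in that slot summed to at most $B+2$, and now sum to at most $B+3$. In a general problem the load is therefore at most $B+(B+3)\tau=\beta$.

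\begin{theorem}\label{thm:alg}
For a problem of order $B\ge1$ and any fixed $\delta>0$, the length can be approximated in polynomial time within $\delta\theta$, for all large $n$. For order $0$ it can be approximated within $3n$. For every order $B\ge0$, the displacement can be approximated within $O(n\theta)$.
\end{theorem}

\begin{proof}
Let $B\ge1$. Step 2 uses at most $T+n\le3n+4\delta\theta w$ slots. There are at most $24w/\mu^B$ heavy streams, so Step 3 uses at most $48nw/(k\mu^B)\le48\delta\theta w$ slots. The displacements of an optimal schedule lie in $[0,\OPT-n]$, which is covered by at most $\OPT/n$ intervals of $n$ integers. Fewer than $k$ of the streams left for Step 4 start in any one interval, since otherwise Step 3 would have continued. So Step 4 uses at most $k\cdot\OPT$ slots. The ratio is at most $52\beta\delta\theta/\tau+k+3$, and rescaling $\delta$ proves the first claim.

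For order $0$, pack the maximum heights of the streams into unit bins by next-fit, and give each bin its own $n$ slots. The maxima sum to at most $\OPT$ by (\ref{eq:area}), so there are at most $2\,\OPT+1\le3\,\OPT$ bins.

For the displacement, first test whether all streams can start at time $0$. If they cannot, the optimal displacement $D^*$ is at least $1$, and $\OPT=n+D^*\le(n+1)D^*$. The schedules above then have displacement $O(n\theta)D^*$.
\end{proof}

\section{Hardness of scheduling multiple streams}\label{sec:hard}

\subsection{From set systems to streams}

The reductions for order $B\ge1$ pass through the following coloring problem.

\begin{definition}
A {\em $(K,L)$-system}, where $L\ge1$, is a finite collection of items. Item $i$ has a {\em name} $\nu(i)\in\{1,\dots,K\}$ and a set $X_i\subseteq U$, where $|U|\le LK^2$. Items are {\em compatible} if their names are distinct and their sets are pairwise disjoint. The least number of compatible classes that partition the items is denoted by $\chi$.
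\end{definition}

For example, a graph on $v$ vertices gives a $(v,1)$-system. Each vertex is an item with its own name, its set consists of its incident edges, and $\chi$ is the chromatic number.

As in \cite{TPMS}, we want streams that start close together to start at exactly the same time. We use one self-aligning string for each name, so the length of these strings does not depend on the number of items. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:align}
Fix $B\ge1$. In time polynomial in $K$ one can compute an integer $W$ with $K^{B+1}\le W=O(K^{B+1})$, and binary strings $F_1,\dots,F_K$ indexed by $[0,2W)$, with these properties.
\begin{enumerate}
\item At each position, at most $B$ of the strings have a $1$.
\item Let $j_0,\dots,j_B$ be names and let $d_0,\dots,d_B\in[0,W)$ be integers. If two of the names are equal, or two of the integers are different, then some $y\in[W,2W)$ has $F_{j_l}(y-d_l)=1$ for all $l$.
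\end{enumerate}
\end{lemma}

Fix a problem of order $B\ge1$ and a $(K,L)$-system. The stream of item $i$ begins with $F_{\nu(i)}$. It continues with one slot for each pair $(J,u)$, where $J$ is a set of $B-1$ names and $u\in U$. Its height there is $1$ if $\nu(i)\in J$ or $u\in X_i$, and $0$ otherwise. For a general problem we then replace every $0$ in the stream by $(\beta-B)/K$. The construction takes time polynomial in $K$ and the size of the system, and
\[
2W\le n\le 2W+K^{B-1}|U|\le3LW .
\]

\begin{lemma}\label{lem:embed}
These streams have the following properties.
\begin{enumerate}
\item[(i)] The streams of compatible items can all start at the same time.
\item[(ii)] In a feasible schedule of any subset of the streams, those that start in an interval of $W$ integers either number at most $B+1$ or are compatible.
\end{enumerate}
Consequently $W\chi/(B+1)\le\OPT\le n\chi$.
\end{lemma}

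\begin{proof}
(i) In the first $2W$ slots at most $B$ of the streams have a $1$, by Lemma~\ref{lem:align}. In slot $(J,u)$, at most $B-1$ of them have a name in $J$, and at most one has $u$ in its set. There are at most $K$ streams, so in a general problem the replaced zeros add at most $\beta-B$.

(ii) Suppose that at least $B+2$ streams start in the interval and that they are not compatible. Translate the interval to $[0,W)$. If two of the streams share a name or start at different times, apply Lemma~\ref{lem:align} to these two and $B-1$ others. Otherwise they all start together, their names are distinct, and two of their sets share an element $u$. In that case take the slot $(J,u)$, where $J$ consists of the names of $B-1$ others.

Either way we obtain a slot in which $B+1$ streams have height $1$, which is infeasible in the binary problem. Moreover, every stream that starts in the interval is in progress during that slot. In a general problem one further stream therefore adds a positive height, and the load exceeds $B+1\ge\beta$.

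Sending the classes one after another gives $\OPT\le n\chi$. A schedule of displacement $D$ has its starting times in at most $D/W+1\le(D+n)/W$ intervals of $W$ integers. By (ii), the streams of each interval split into at most $B+1$ compatible classes. This gives the lower bound.
\end{proof}

For order $0$ we only need the system of a graph, and a direct construction suffices. Let the vertices be $0,\dots,v-1$, and put $W=v$. For each of the first $\lceil\log v\rceil$ primes $q$, the streams have a segment of $(q+1)v$ slots, numbered from $0$. In it, stream $j$ has height $1$ at position $qj$, height $0$ at the other multiples of $q$, and height $1/v$ elsewhere. In a last segment of $v$ slots, stream $j$ has height $1$ at position $j$, height $1/v$ at the neighbors of $j$, and height $0$ elsewhere. Thus $n=v^{1+o(1)}$.

When an independent set starts together, each entry $1$ meets only zeros, and every other slot has load at most $v\cdot(1/v)$. Adjacent vertices cannot start together, because of the last segment. Finally, suppose that stream $j$ starts $d$ slots after stream $i$, where $0<d<v$. The product of our primes is at least $v$, so one of them, say $q$, does not divide $d$. The entry $1$ of stream $j$ in that segment meets position $qj+d$ of the same segment of stream $i$. The height there is $1/v$, so the channel is overloaded. Hence Lemma~\ref{lem:embed} holds for these streams with $B=0$.

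\subsection{Improving the exponents is NP-hard}

We use the theorem of Feige and Kilian \cite{FK}, as derandomized by Zuckerman \cite{Z}, in its gap form. For every $\eta>0$, it is NP-hard to distinguish graphs on $v$ vertices with $\chi\le v^\eta$ from those with $\chi\ge v^{1-\eta}$.

\begin{theorem}\label{thm:np}
Fix a problem of order $B\ge0$ and let $0<\epsilon<1/(B+1)$. It is NP-hard to approximate the length within $n^{1/(B+1)-\epsilon}$, and even within $\OPT^{1/(B+1)-\epsilon}$. It is NP-hard to approximate the displacement within $n^{1+1/(B+1)-\epsilon}$.
\end{theorem}

\begin{proof}
Take $\eta=\epsilon/5$ and build the streams of the graph. Both $W$ and $n$ are $v^{B+1+o(1)}$, and $W\ge v^{B+1}$. By Lemma~\ref{lem:embed}, $\OPT\le v^\eta n$ in the first case and $\OPT\ge Wv^{1-\eta}/(B+1)$ in the second. The quotient of these bounds is $v^{1-2\eta-o(1)}$. In the first case both stated ratios are at most $(v^\eta n)^{1/(B+1)-\epsilon}\le v^{1+\eta-\epsilon+o(1)}$, which is smaller.

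For the displacement, let $c=\lfloor v^\eta\rfloor$ and insert $c-1$ slots of height $0$ after every slot. The new streams have $n'=cn$ slots, and two of them interact only if their displacements are congruent modulo $c$. In the first case we give the color classes the displacements $0,\dots,c-1$, so the optimum is less than $c$.

Now take any feasible schedule, with displacement $D$. Within one residue class, the numbers $\lfloor d_i/c\rfloor$ form a feasible schedule of the corresponding original streams. Property (ii) gives $\chi\le c(B+1)\big(D/(cW)+1\big)$. In the second case this yields
\[
D\ge W\Big(\frac{v^{1-\eta}}{B+1}-c\Big)=\Omega(v^{B+2-\eta}).
\]
The gap is $\Omega(v^{B+2-2\eta})$. It exceeds $(n')^{1+1/(B+1)-\epsilon}\le v^{B+2+2\eta-\epsilon+o(1)}$.
\end{proof}

In \cite{J} the length is measured after trimming leading and trailing zeros. This changes the optimum by at most $2n$, which does not affect our gap. So the exponent in their $O(\sqrt{\OPT})$ ratio is optimal among all polynomial-time algorithms, unless P${}={}$NP. A square-root ratio is also stated in \cite{J} for the largest shift. By Theorem~\ref{thm:np}, unless P${}={}$NP, that bound has to be read as one on the array length $n+D$, and not on $D$ alone.

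\subsection{Under Weak ETH, no power of $\log n$ can be saved}

Theorem~\ref{thm:np} inherits its loss of $n^\epsilon$ from {\sc Vertex Color}. To avoid this loss, we build a system with many more items than names directly from a formula. As in \cite{FGLSS}, the items are partial assignments. Each name is responsible for a large set of constraints, chosen by a disperser as in \cite{Z,CCK}. A schedule has to contain every item, so every partial assignment must extend to a solution when the formula is satisfiable. For this we follow the zero-knowledge idea of Feige and Kilian \cite{FK}, with masks in the style of randomizing polynomials \cite{IK}.

Our starting point is Dinur's nearly linear PCP theorem \cite{D}, combined with the standard reduction to bounded occurrence \cite{PY}. There are constants $\epsilon_0\in(0,1)$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $N_0$ clauses to formulas $\varphi$ with $N\le N_0(\log N_0)^{O(1)}$ clauses, with the following properties. Each clause of $\varphi$ has three distinct variables, and each variable occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\epsilon_0N$ clauses of $\varphi$.

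We may assume that $N\ge N_0$ and that $N$ is a power of two. To arrange this, take disjoint copies of $\varphi$, add clauses on new variables, and halve $\epsilon_0$.

\subsubsection{Masking the formula}

Arithmetic on bits is over $\F_2$. Write each variable of $\varphi$ as the sum of $\Delta+1$ new bits, its {\em shares}. A clause $C$ on $x,y,z$ is satisfied exactly when $(x+e_1)(y+e_2)(z+e_3)=0$, for suitable constants $e_1,e_2,e_3$. Substitute the shares, group each constant with the first share of its variable, and expand. This gives $(\Delta+1)^3$ terms, each of which reads one share of each of $x,y,z$.

Fix a power of two $a\ge(\Delta+1)^3+2$, and pad the list of terms with zeros to obtain $g_{C,1},\dots,g_{C,a-2}$. With new bits $r_{C,l}$ and $s_{C,l}$, replace $C$ by the $a$ {\em checks}
\[
s_{C,l}=g_{C,l}+r_{C,l}\quad(1\le l\le a-2),\qquad \sum_l r_{C,l}=0,\qquad \sum_l s_{C,l}=0 .
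\]
Together they imply that $C$ is satisfied. Each check reads at most $a$ bits, and there are $O(N)$ bits in all. A {\em view} of a set $S$ of checks is an assignment to the bits read by $S$ that satisfies every check in $S$.

\begin{lemma}\label{lem:mask}
If $S$ contains at most one check of each clause, then its number of views is a power of two, at most $2^{a|S|}$. If $\varphi$ is satisfiable, there is a distribution on assignments to all the bits whose restriction to each such $S$ is a uniformly random view.
\end{lemma}

\begin{proof}
A view is specified by the following free choices: the shares read by $S$, the bit $r_{C,l}$ for each check of the first kind, and a vector of even parity for each check of the other two kinds. This gives the first claim.

Now fix a satisfying assignment of $\varphi$. Independently choose uniform shares with the correct sum for each variable, and a uniform vector $r_C$ of even parity for each clause. Put $s_C=g_C+r_C$. The set $S$ reads at most $\Delta$ shares of any variable, so the shares it reads are independent and uniform. Condition on all the shares. The pairs $(r_C,s_C)$ of different clauses are then independent, and each single bit $r_{C,l}$ is uniform. Each $s_C$ is a uniform vector of even parity, because $g_C$ has even parity. All the free choices are thus independent and uniform.
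\end{proof}

\subsubsection{Comparing views in few slots}

Let $t\le N$ be a power of two. Divide the clauses into $t$ equal groups, and write the checks of each group as one row of a table. The table has $t$ rows and $Q=aN/t$ columns. A {\em word} is a set of checks with exactly one in each row, so Lemma~\ref{lem:mask} applies to it. Put $\epsilon_1=\epsilon_0/a$.

\begin{definition}
For an integer $b$ with $1\le b\le t/2$, a {\em $(b,k)$-cover} is a list of $K=4^b$ words $S_1,\dots,S_K$ such that the union of any $k$ members of the list misses fewer than $\epsilon_1tQ=\epsilon_0N$ checks.
\end{definition}

Given a cover, we construct a system with $K$ names. Let $M=4(a+1)t\,2^{at}$, and let $M_j$ be the number of views of $S_j$. For each view of $S_j$, create $M/M_j$ identical items with name $j$. By Lemma~\ref{lem:mask}, this number is an integer and is at least $4(a+1)t$. There are $KM$ items in all.

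The sets $X_i$ have to detect views that disagree. We obtain them from lines in affine planes, where two lines with different intercepts are disjoint exactly when their slopes are equal. Let $q=2^b$, and take a prime $p\in[2q,4q]$. Divide the bits into $O(N/b)$ blocks of at most $b$ bits, and do the following for each block.

\begin{enumerate}
\item The {\em pattern} of name $j$ is the set of bits of the block that $S_j$ reads. There are at most $q$ patterns. Divide the names into {\em teams}, each consisting of at most $q$ names with a common pattern. At most $K/q+q=2q$ teams are needed.
\item For each unordered pair of teams $G,G'$, including $G=G'$, add a new copy of $\F_p^2$ to $U$. Label the names $j\in G\cup G'$ by distinct elements $y_j\in\F_p$. Let $I$ be the intersection of the two patterns, and label the assignments to $I$ by distinct elements of $\F_p$.
\item Each item with a name $j\in G\cup G'$ receives the line $\{(x,\lambda x+y_j):x\in\F_p\}$ of this plane. Here $\lambda$ is the label of the restriction of its view to $I$.
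\end{enumerate}

The set of an item is the union of its lines. Each block contributes at most $4q^2\cdot16q^2=64K^2$ points. We therefore have a $(K,L)$-system with $L=O(N/b)$, and it is built in time $2^{O(t)}N^{O(1)}$.

Consider two items with different names. If their views agree on all common bits, their lines are parallel and distinct in every plane where both have a line. If the views disagree on some bit, consider the block of that bit and the plane of their two teams. There the slopes differ, so the lines meet. Hence items are compatible exactly when their names are distinct and their views agree pairwise.

\begin{lemma}\label{lem:gap}
If $\varphi$ is satisfiable, then $\chi\le2M$. If every assignment violates at least $\epsilon_0N$ clauses, then $\chi\ge KM/k$.
\end{lemma}

\begin{proof}
In the first case, draw $2M$ independent assignments from the distribution of Lemma~\ref{lem:mask}. The number of them that extend a given view of $S_j$ is binomial, with mean $2M/M_j\ge8(a+1)t$. By the Chernoff bound, it is less than $M/M_j$ with probability at most $e^{-(a+1)t}$. There are at most $K2^{at}\le2^{(a+1)t}$ pairs of a name and a view, so some outcome avoids all these events. For that outcome, send the copies of each such pair to distinct samples that extend the view. The items sent to one sample have distinct names and agreeing views. Thus $\chi\le2M$.

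In the second case, suppose that $k$ items are compatible. Their views extend to one assignment of all the bits. By the cover property it violates fewer than $\epsilon_0N$ checks. Summing the shares gives an assignment of $\varphi$ that violates fewer than $\epsilon_0N$ clauses, a contradiction. So every compatible class has fewer than $k$ items.
\end{proof}

We now turn this system into streams, for a problem of order $B\ge1$. By Lemmas~\ref{lem:embed} and~\ref{lem:gap}, $\OPT\le2Mn$ if $\varphi$ is satisfiable, and $\OPT\ge WKM/(k(B+1))$ otherwise. Since $n\le3LW$, the quotient $\Gamma$ of these bounds is $\Omega(K/(kL))$. Also $\theta=O(LK)$ and $n\ge K$. Therefore
\begin{equation}\label{eq:gap}
\Gamma=\Omega\Big(\frac{\theta}{k\,(N/b)^2}\Big)\qquad\text{and}\qquad\log n\ge b .
\end{equation}
Once the cover is given, a polynomial-time algorithm with ratio less than $\Gamma$ decides the original formula in time $2^{O(t)}N^{O(1)}$.

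\subsubsection{Choosing the cover}

We use two covers. The first, a greedy code of Gilbert--Varshamov type, is suited to tables with short rows.

\begin{lemma}\label{lem:cover}
Let $b=\lfloor\epsilon_1^2t/(24Q)\rfloor$ and $k=\lceil2Q/\epsilon_1\rceil$. If $b\ge1$, then a $(b,k)$-cover can be found in time $Q^{O(t)}$.
\end{lemma}

\begin{proof}
By the Chernoff bound, a random word shares more than $(1+\epsilon_1/2)t/Q$ checks with a fixed word with probability at most $\exp(-\epsilon_1^2t/(12Q))<4^{-b}$. A greedy search through all $Q^t$ words therefore finds $4^b$ of them, any two of which share at most that many checks.

Take $k$ of these words, and let $m_z$ be the number of them that contain check $z$. Then $\sum_zm_z=kt$, and
\[
\sum_zm_z^2\le kt+k^2(1+\epsilon_1/2)t/Q\le(1+\epsilon_1)k^2t/Q .
\]
By the Cauchy--Schwarz inequality, their union has at least $tQ/(1+\epsilon_1)>(1-\epsilon_1)tQ$ checks.
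\end{proof}

For long rows we use the strong extractors of Guruswami, Umans and Vadhan \cite{GUV}. There is a constant $A\ge1$ such that, for all large $\kappa$ and all $\ell\ge2\kappa$, there is a polynomial-time computable map $E:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^\kappa$ with $d\le A\log\ell$ and the following property. If $X$ is uniform on a set of at least $2^{2\kappa}$ strings and $Y$ is an independent uniform seed, then $(Y,E(X,Y))$ is within statistical distance $\epsilon_1/2$ of uniform.

Take $\kappa=\log Q$, $b=\lfloor t^{1/A}/2\rfloor$ and $\ell=2b$. Then $2^d\le t$, so we can assign each seed to $t/2^d$ rows. In a row with seed $y$, the word of $x\in\{0,1\}^\ell$ selects column $E(x,y)$. Any $Q^2$ of these words miss at most an $\epsilon_1/2$ fraction of the table. So they form a $(b,Q^2)$-cover, provided that $Q$ is large and $b\ge\log Q$. It is computed in time $2^{O(t)}$.

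\begin{theorem}\label{thm:main}
Fix a problem of order $B\ge1$, for instance {\sc String Pack}, and let $\epsilon>0$. No polynomial-time algorithm approximates the length within
\begin{enumerate}
\item[(a)] $\theta/(\log n)^\epsilon$, unless 3-SAT on $N_0$ clauses can be solved in time $2^{O(N_0^\gamma)}$ for some $\gamma<1$;
\item[(b)] $\theta/(\log n)^{C}$, unless 3-SAT can be solved in time $2^{O(N_0^\gamma)}$, where $\gamma\in(0,1)$ is arbitrary and $C$ is a constant depending on $\gamma$;
\item[(c)] $\theta/2^{(\log n)^\epsilon}$, unless 3-SAT can be solved in quasi-polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\epsilon\le1$ and that $N_0$ is large. In each case we choose a power of two $t$ for which the gap (\ref{eq:gap}) exceeds the stated ratio.

(a) Let $\eta=\epsilon/12$ and $t=\Theta(N^{1-\eta})$, so that $Q=\Theta(N^\eta)$. Lemma~\ref{lem:cover} gives $b=\Theta(N^{1-2\eta})$ and $k=O(N^\eta)$. Thus $\Gamma=\Omega(\theta/N^{5\eta})$, whereas $(\log n)^\epsilon\ge b^\epsilon\ge N^{\epsilon/2}=N^{6\eta}$. The algorithm would decide 3-SAT in total time $2^{O(N^{1-\eta}\log N)}\le2^{O(N_0^{1-\eta/2})}$.

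(b) Let $t=\Theta(N^{\gamma/2})$ and use the extractor cover. Here $b=\Theta(N^{\gamma/(2A)})\ge\log Q$ and $k=O(N^2)$, so $\Gamma=\Omega(\theta/N^4)$. For $C=10A/\gamma$ we have $(\log n)^C=\Omega(N^5)$. The total time is $2^{O(N^{\gamma/2})}\le2^{O(N_0^\gamma)}$.

(c) Let $t=\Theta((\log N)^{2A/\epsilon})$ and use the extractor cover again. Now $b=\Theta((\log N)^{2/\epsilon})\ge\log Q$ and $\Gamma=\Omega(\theta/N^4)$, whereas $2^{(\log n)^\epsilon}\ge2^{\Omega(\log^2N)}$. The total time is quasi-polynomial.
\end{proof}

\section{Conclusions}\label{sec:concl}

Assuming P${}\ne{}$NP, we have determined the approximation exponents of {\em m-SS} for streams of $n$ slots on a fixed bandwidth. For a problem of order $B$ they are $1/(B+1)$ for the length and $1+1/(B+1)$ for the displacement. For the length and $B\ge1$, every constant multiple of $n^{1/(B+1)}$ is achievable for large $n$, and under Weak ETH no power of $\log n$ can be saved.

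We do not know whether {\sc String Pack} has a polynomial-time $o(\sqrt n)$-approximation. For the displacement, and for the problem of order $0$, our bounds still differ by a factor $n^\epsilon$. It would also be of interest to find the exponents when all requests are for the same video.

\appendix
\section*{APPENDIX}
\subsection*{Short Self-Aligning Strings}

We prove Lemma~\ref{lem:align}. The construction uses Singer's cyclic numbering of the points of a projective space \cite{S}, in which a shift maps hyperplanes to hyperplanes. In dimension $B+1$, any $B+1$ hyperplanes have a common point. Each string will be a union of a few hyperplanes through one fixed point, with that point deleted. Any $B+1$ different strings that are aligned could meet only at the deleted point, while strings that are not aligned meet somewhere else.

Let $r=B^2+1$. Choose a prime $p\in[rK,2rK]$ and disjoint sets $\Lambda_1,\dots,\Lambda_K\subseteq\F_p$ of size $r$. Let $\omega$ generate the multiplicative group of $\F_{p^{B+2}}$. The prime, the field and the generator can be found by exhaustive search in time polynomial in $K$. Put
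\[
W=\frac{p^{B+2}-1}{p-1}.
\]
Then $K^{B+1}\le W=O(K^{B+1})$, and $\omega^x\in\F_p$ exactly when $W$ divides $x$.

Each field element has a unique expression $z=c_0+c_1\omega+\dots+c_{B+1}\omega^{B+1}$ with coefficients in $\F_p$. Associate with it the polynomial
\[
f[z](X)=c_1+c_2X+\dots+c_{B+1}X^B .
\]
The map $z\mapsto f[z]$ is $\F_p$-linear, its kernel is $\F_p$, and its image consists of all polynomials of degree at most $B$. For every integer $x$, define $F_j(x)\in\{0,1\}$ by
\[
F_j(x)=1\iff f[\omega^x]\text{ is nonzero and has a root in }\Lambda_j .
\]
Since $\omega^W$ is a nonzero element of $\F_p$, each $F_j$ has period $W$. The strings of the lemma are the restrictions of these functions to $[0,2W)$.

Property 1 holds because a nonzero polynomial of degree at most $B$ has at most $B$ roots, and the sets $\Lambda_j$ are disjoint.

For Property 2 it is enough to find any integer $y$ with $F_{j_l}(y-d_l)=1$ for all $l$. By periodicity we can then move $y$ into $[W,2W)$, and all the positions $y-d_l$ lie in $[0,2W)$.

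Suppose first that all the $d_l$ are equal. Then at most $B$ different names occur. Some nonzero polynomial of degree at most $B$ has a root in each of their sets $\Lambda_j$. It equals $f[\omega^x]$ for some $x$, and we take $y=x+d_0$.

Suppose now that the $d_l$ are not all equal. Fix $l$, and consider the polynomials $f[\omega^{d_i-d_l}]$ for the indices $i$ with $d_i\ne d_l$. They are nonzero, because $0<|d_i-d_l|<W$. There are at most $B$ of them, so together they have at most $B^2<r$ roots. Choose $\lambda_l\in\Lambda_{j_l}$ that is a root of none of them. The conditions
\[
f[z\omega^{-d_l}](\lambda_l)=0\qquad(l=0,\dots,B)
\]
are $B+1$ homogeneous linear equations on a space of dimension $B+2$ over $\F_p$. They therefore have a nonzero solution $z=\omega^y$.

It remains to show that none of the polynomials $f[z\omega^{-d_i}]$ is zero. If one were, then $z=c\,\omega^{d_i}$ for some nonzero $c\in\F_p$. Choose $l$ with $d_l\ne d_i$. The $l$th equation would read $c\,f[\omega^{d_i-d_l}](\lambda_l)=0$, contrary to the choice of $\lambda_l$. Hence $F_{j_l}(y-d_l)=1$ for every $l$. \qed

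\end{document}
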